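# Sharp Convergence Rates for Violation-Free Dispatch with Convex Network Constraints over Lossy Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When distributed energy resources (DERs) act on their set-points while coordination is still in progress, line, voltage and reserve limits must hold whichever packets are lost. This paper asks how fast such a violation-free algorithm can approach the optimal dispatch, with no restriction on messages, memory or computation. We assume a strongly connected digraph, a convex feasible set, and a strictly feasible initial dispatch that each agent keeps until it first receives a packet. We identify a number $\rho_*<1$, determined by the graph and the tangent cone at the optimum, such that every violation-free algorithm has error at least a constant times $\rho_*^t$, at every time $t$ and for every realization of the drops. Every factor above $\rho_*$ is attained almost surely when drops are independent and sufficiently rare. For linear constraints, $\rho_*$ is found by linear programming and bisection, and the optimum can be reached in finite time if and only if $\rho_*=0$. For independent drops with arbitrary probabilities in $(0,1)$, we bound the optimal almost sure rate on every network. We determine it exactly on one-way rings, and in closed form for linearly constrained dispatch with one congested network limit on two-way trees.**

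***Index Terms*—Convergence rate; Distributed algorithms; Lower bounds; Network constraints; Optimal DER coordination; Packet drops.**

## I. Introduction

Distribution systems host a growing number of small generators, storage units and flexible loads. Distributed coordination of these DERs removes the need for a control center, but it relies on communication links that lose packets.

Wu, Yang, Wu, Kalsi and Johansson [1] studied optimal dispatch over directed networks with independent packet drops. They combined a push-sum gradient method with the running sums of [2] and obtained almost sure convergence along subsequences. They left two directions open: to characterize the convergence rate, including its dependence on the link failure probabilities, and to accommodate network constraints such as line flow limits. Rates have since been obtained for particular loss-tolerant algorithms for averaging [3] and optimization [4].

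The iterates of these methods are estimates and need not be feasible. Once the agents apply them to the grid, the constraints must hold at all times. Algorithms with this property were developed in [5]–[7] for reliable links. The method of [8] tolerates drops, provided both ends of a link know about each drop. The demarcation protocol [9] preserves linear inequalities without such knowledge by passing slack between sites. These works give algorithms, and do not determine the best rate that is possible. Complexity bounds for coupled constraints, such as those in [10], concern first-order methods on worst-case instances.

In this paper, we study the best rate over all algorithms that remain feasible under packet drops, separately for each convex instance with a strictly feasible starting point. The main contribution is a formula for this rate. It measures how unevenly the agents can rescale their parts of a feasible direction before that direction leaves the tangent cone. The formula is exact on every strongly connected digraph in the limit of rare drops (Theorems 1 and 2). With each link weighted by its mean delivery time, it is exact for all drop probabilities in $(0,1)$ on one-way rings, and for dispatch with one congested linear limit on two-way trees (Theorems 2 and 3). In the remaining cases we bound the dependence on the probabilities but do not determine it exactly.

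The work is also related to distributed computing. The obstruction is that of the coordinated attack problem [11], whose randomized version was quantified by information levels in [12], [13]. Updates that stay feasible when applied asynchronously appear in traffic engineering [14]. We borrow logical clocks [15], consistent snapshots [16] and the synchronizer [17], whose slowdown under random delays was studied in [18]. To our knowledge, the rate formula, the matching lower bounds and the finite-time criterion are new.

The paper is organized as follows. Section II introduces the model, and Section III gives an example and states the problem. Section IV presents the algorithm, the main results and their proofs. Section V evaluates the rates on a feeder, and Section VI concludes.

## II. Preliminary

### A. Communication Network

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $\mathcal G=(\mathcal V,\mathcal E)$. As in [1], $(j,i)\in\mathcal E$ is a link from $i$ to $j$, and $\mathcal N_j^{\rm in}$ is the set of in-neighbors of $j$. The network is *two-way* if every link has a reverse link. A *two-way tree* is a two-way network whose underlying graph is a tree. A *one-way ring* is a directed cycle.

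**Assumption 1.** *The graph $\mathcal G$ is strongly connected and known to the agents.*

Round $t$ takes place between times $t$ and $t+1$. We put $r_{ji}(t)=1$ if the packet sent on $(j,i)$ in round $t$ is delivered, and $r_{ji}(t)=0$ otherwise. The array $r$ is called a *pattern*. The sender does not observe $r_{ji}(t)$. Acknowledgements are allowed, but they travel as ordinary packets.

### B. Dispatch with Network Constraints

Agent $j$ controls a set-point $x_j\in\mathbb R^{n_j}$. The problem is

$$\min\ \sum_{j=1}^N C_j(x_j)\quad\text{subject to}\quad x=(x_1,\dots,x_N)\in K. \tag{1}$$

Typically $K$ is described by generator limits, linearized line and voltage limits, and a balance band $|\sum_jx_j-D|\le\delta$, where $\delta$ is what the reserves or the substation can absorb. Agent $j$ knows $C_j$, its initial set-point $x_j^0$ and some of the constraints. Together the agents know all the data.

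**Assumption 2.** *The set $K$ is compact and convex, $x^0\in\operatorname{int}K$, and (1) has a unique solution $x^*$.*

Norms are Euclidean, and $R_0>0$ is the distance from $x^0$ to the boundary of $K$. The interior of the tangent cone at $x^*$ and the cone of inward normals are

$$U=\{u: x^*+\varepsilon u\in\operatorname{int}K\text{ for some }\varepsilon>0\},$$
$$Y=\{y: y^\top(x-x^*)\ge0\text{ for all }x\in K\}.$$

The cone $U$ is open, convex and nonempty. A vector lies in $Y$ exactly when it is nonnegative on $U$. For $y\in Y\setminus\{0\}$,

$$y^\top u>0\ \ (u\in U),\qquad y^\top(x^0-x^*)\ge R_0\|y\|. \tag{2}$$

For $w\in\mathbb R^N$ we write $w\circ u=(w_1u_1,\dots,w_Nu_N)$.

## III. Motivating Example and Problem Statement

Consider two generators and put $z=x-x^*$. Suppose that a demand constraint and a voltage limit bind at the optimum:

$$z_1+z_2\ge0,\qquad z_1+2z_2\le0 .$$

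### A. Perfect Communication Networks

If delivery is guaranteed, the agents exchange their data and switch to $x^*$ at the same instant. On any strongly connected network this takes at most $N-1$ rounds.

### B. Unreliable Communication Networks with Packet Drops

If a packet can be lost, one agent may switch while the other does not, and a constraint is then violated. The agents can instead take turns. Agent 2 sets $z_2=-z_1/2$, and on hearing of this, agent 1 sets $z_1=-z_2$. The error is halved in each round trip. We want to know whether any algorithm does better, and what replaces the factor $1/2$ in general.

An *algorithm* is any rule by which each agent computes its messages and its set-point $x_j(t)$ from its own data, the time, and the packets it has received. It may use random seeds that are independent of the drops. In lower bounds the seeds are fixed.

**Definition 1.** An algorithm is *violation-free* if $x(t)\in K$ for every $t$ and every pattern, and $x_j(t)=x_j^0$ as long as agent $j$ has received no packet.

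The second requirement reflects that an isolated agent does not know how much margin the other agents' constraints leave.

**Assumption 3.** *The variables $r_{ji}(t)$ are independent, with $\mathbf P(r_{ji}(t)=1)=p_{ji}\in(0,1)$. The agents know these probabilities.*

Every finite pattern then has positive probability, so feasibility for every pattern is the same as feasibility almost surely (a.s.). The *optimal exponent* $\Gamma\in[0,\infty]$ is the supremum of all $\gamma$ for which some violation-free algorithm satisfies

$$\limsup_{t\to\infty}\ t^{-1}\ln\|x(t)-x^*\|\le-\gamma\quad\text{a.s.}$$

Our goal is to determine $\Gamma$.

## IV. Main Results

### A. The Rate Formula and a Violation-Free Algorithm

For link lengths $\ell_{ji}>0$ and $\gamma>0$, let

$$W(\gamma,\ell)=\{w\in\mathbb R^N_{>0}:\ w_j\ge e^{-\gamma\ell_{ji}}w_i\ \text{ for all }(j,i)\in\mathcal E\}.$$

Define

$$\Lambda(\ell)=\sup\{\gamma:\ \text{some }u\text{ has }w\circ u\in U\text{ for all }w\in W(\gamma,\ell)\}. \tag{3}$$

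A vector $u$ as in (3) is a *witness* at $\gamma$. It is also a witness at every smaller exponent. As $\gamma\to0$, the cone $W(\gamma,\ell)$ shrinks to the constant vectors, so $\Lambda(\ell)\in(0,\infty]$. We write $\Lambda(1)$ for unit lengths and $\Lambda(1/p)$ for $\ell_{ji}=1/p_{ji}$, and we put

$$\rho_*=e^{-\Lambda(1)}\in[0,1).$$

Call $s\in\mathbb R^N$ *consistent* if $s_j\le s_i+\ell_{ji}$ on every link. Its entries then differ by at most $L=\sum_{(j,i)\in\mathcal E}\ell_{ji}$. A path $\xi(\cdot)=(\xi_1(\cdot),\dots,\xi_N(\cdot))$, defined on $\mathbb R$, is *admissible* if $(\xi_1(s_1),\dots,\xi_N(s_N))\in K$ for every consistent $s$. A *schedule* is an admissible path that equals $x^0$ on $(-\infty,L]$.

**Algorithm 1** (agent $j$)

1. **Input:** lengths $\ell$, and a common rule for computing a schedule $\xi$ from the problem data. Set $m_j(0)=0$ and $\hat m_{ji}=-\ell_{ji}$ for $i\in\mathcal N_j^{\rm in}$. Repeat steps 2–5 for $t\ge0$.
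2. **Broadcast:** $m_j(t)$ and, while $m_j(t)\le2L$, all problem data collected so far.
3. **Receive:** if $r_{ji}(t)=1$, set $\hat m_{ji}=m_i(t)$.
4. **Compute:** $m_j(t+1)=\min_{i\in\mathcal N_j^{\rm in}}(\hat m_{ji}+\ell_{ji})$.
5. **Apply:** $x_j(t+1)=\xi_j(m_j(t+1))$.

Let $m(t)=\min_jm_j(t)$.

**Lemma 1.** *Under Assumptions 1 and 2, Algorithm 1 is well defined and violation-free. For each $\gamma\in(0,\Lambda(\ell))$ there are a schedule and a constant $C$ such that $\|x(t)-x^*\|\le Ce^{-\gamma m(t)}$ for every $t$ and every pattern.*

### B. Convergence Results

A *chain* is a sequence of delivered packets in strictly increasing rounds, each sent by the receiver of the previous one. Let $M(t)\le t$ be the length of the longest chain in rounds $0,\dots,t-1$. The first theorem uses no probabilistic assumption.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and take unit lengths.*

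*(i) Every violation-free algorithm satisfies, for every $t$ and every pattern,*

$$\|x(t)-x^*\|\ \ge\ \frac{R_0}{N}\,\rho_*^{\,M(t)+N}\ \ge\ \frac{R_0}{N}\,\rho_*^{\,t+N}. \tag{4}$$

*(ii) For every $\rho\in(\rho_*,1)$, Algorithm 1 with a suitable schedule satisfies $\|x(t)-x^*\|\le C\rho^{m(t)}$. Here $m(t)$ is at least the number of rounds before time $t$ without a drop.*

*(iii) If $K$ is a polytope and $\rho_*=0$, there are a schedule and a number $m_*$ such that $x(t)=x^*$ whenever $m(t)\ge m_*$.*

**Remark 1.** The bound (4) holds even in the run in which no packet is dropped, and by (ii) its factor is sharp in that run. The possibility of a drop is thus enough to replace the finite termination of Section III-A by the factor $\rho_*$. For linear constraints, either $x^*$ can be reached exactly or no violation-free algorithm converges superlinearly.

**Theorem 2.** *Let Assumptions 1–3 hold.*

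*(i) On every network,*

$$\max\Big\{\Lambda(1)\prod_{(j,i)\in\mathcal E}p_{ji},\ \ \frac{\Lambda(1/p)}{2+2\ln(2|\mathcal E|)}\Big\}\ \le\ \Gamma\ \le\ \Lambda(1).$$

*In particular, $\Gamma\to\Lambda(1)$ as all drop probabilities tend to zero.*

*(ii) If all $p_{ji}=p$ and all in-degrees are at most $d$, then, for every $N$,*

$$\frac{p}{2\ln(2d)}\,\Lambda(1)\ \le\ \Gamma\ \le\ e\,d\,p\,\Lambda(1).$$

*(iii) On a one-way ring, $\Gamma=\Lambda(1/p)=N\Lambda(1)/\sum_{(j,i)\in\mathcal E}p_{ji}^{-1}$.*

*(iv) On a two-way tree, $\Gamma\le\Lambda(1/p)$.*

We next solve the case of one congested limit in closed form.

**Assumption 4.** *The set-points are scalars and $K$ is a polytope. The constraints binding at $x^*$ are $\sum_j(x_j-x_j^*)\ge0$, one limit $\sum_jh_j(x_j-x_j^*)\le0$ with all $h_j>0$, and any collection of generator limits.*

Let $\mathcal A$ be the set of agents not at their upper limit in $x^*$, and $\mathcal B$ the set of those not at their lower limit. Let $R_\ell(i,j)$ be the $\ell$-length of a shortest round trip between $i$ and $j$.

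**Theorem 3.** *Let Assumptions 1, 2 and 4 hold. On every two-way network,*

$$\Lambda(1)=\max_{i\in\mathcal A,\ j\in\mathcal B,\ i\ne j}\frac{\ln(h_j/h_i)}{R_1(i,j)}. \tag{5}$$

*On a two-way tree satisfying Assumption 3,*

$$\Gamma=\Lambda(1/p)=\max_{i\in\mathcal A,\ j\in\mathcal B,\ i\ne j}\frac{\ln(h_j/h_i)}{R_{1/p}(i,j)}, \tag{6}$$

*and some violation-free algorithm attains this exponent.*

In particular, taking turns has the optimal exponent in the example of Section III.

**Remark 2.** Let $K$ be a polytope, and let $a$ range over the inward normals of its binding constraints. After scaling, a witness is a vector $u$ with $\sum_jw_j(a_j^\top u_j-1)\ge0$ for all $a$ and all $w\in W(\gamma,\ell)$. By strong connectivity, the link inequalities alone describe $W(\gamma,\ell)\cup\{0\}$. Farkas' lemma therefore shows that a witness exists if and only if

$$a_j^\top u_j=1+\sum_{i:(j,i)\in\mathcal E}f^a_{ji}-\sum_{k:(k,j)\in\mathcal E}e^{-\gamma\ell_{kj}}f^a_{kj}\quad\text{for all }a,j$$

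has a solution $(u,f)$ with $f\ge0$. This linear program has polynomial size, and bisection on $e^{-\gamma}$ gives $e^{-\Lambda(\ell)}$.

**Remark 3.** Algorithm 1 collects the data once and afterwards sends one counter per packet. It shows what is attainable, and does not economize on local computation. The lower bounds concern the set-points that are applied. Internal estimates, such as those of [1], are not subject to them.

### C. Proof of Lemma 1

By induction the counters are nondecreasing. Hence $\hat m_{ji}\le m_i(t)$ at time $t$, and the vector of counters is always consistent.

If agent $j$ still lacks the data of agent $k$, then $m_j$ is at most the $\ell$-distance from $k$ to $j$. This follows by induction along a shortest path, since the value stored for the predecessor of $j$ is either the initial one or was sent when the predecessor also lacked the data. So an agent with $m_j>L$ can compute $\xi$, and an agent with $m_j\le L$ needs only $x_j^0$. When a counter first exceeds $2L$, all counters exceed $L$, and the data need no longer be sent. Admissibility now gives $x(t)\in K$.

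We use the following *joining step*. Let $x^1\in\operatorname{int}K$. The segment $[x^0,x^1]$ has positive distance from the boundary of $K$. Since consistent arguments differ by at most $L$, a sufficiently slow traversal of the segment is admissible. After a pause of length $L$, it can be followed by any admissible path that is initially constant at $x^1$. Every such path is therefore, after a shift, the tail of a schedule.

Let $u$ be a witness at $\gamma$. The set $\{w\in W(\gamma,\ell):\max_jw_j=1\}$ is compact. By convexity of $K$ there is thus $\varepsilon>0$ with $x^*+\varepsilon\,w\circ u\in\operatorname{int}K$ for all $w\in W(\gamma,\ell)$ with entries at most one. If $s$ is consistent, then $w_j=e^{-\gamma\max(s_j,0)}$ is such a vector. Hence the path

$$\sigma\mapsto x^*+\varepsilon e^{-\gamma\max(\sigma,0)}u$$

is admissible, and it is initially constant at an interior point. The joining step completes the proof. ∎

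### D. Proof of Theorem 1

We need three lemmas. The *view* $H_j(t)$ records all that agent $j$ can have observed by time $t$. The view $H_j(0)$ is empty, and $H_j(t+1)$ consists of $H_j(t)$ and the pairs $(i,H_i(t))$ with $r_{ji}(t)=1$. For a fixed instance and fixed seeds, $x_j(t)$ is a function of $H_j(t)$.

Fix a horizon $T$. For a view $v$ of agent $j$ at a time at most $T$, let $g_j(v)$ be the value of $x_j(T)-x_j^*$ when $j$ observes $v$ and then receives nothing more. Two views of different agents are *compatible* if every packet that either one records from the other agent carries an initial segment of that agent's view, possibly the whole of it. A *snapshot* is a family of views $(v_1,\dots,v_N)$, at times $t_j\le T$, that is compatible across every link.

**Lemma 2.** *For a violation-free algorithm and any snapshot, $x^*+(g_j(v_j))_j\in K$.*

*Proof.* Take the pattern that delivers to $j$ exactly the packets recorded in $v_j$ before time $t_j$, and none afterwards. By induction on $t$, for every $j$ with $t\le t_j$, the view $H_j(t)$ in this pattern is the initial segment of $v_j$ up to time $t$. Indeed, compatibility makes each delivered packet carry what $v_j$ records. In this pattern, $x(T)$ is therefore the stated vector. ∎

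If scalar set-points had to keep an exactly constant sum, Lemma 2, applied while advancing one view at a time, would force $x(T)=x^0$. This is the coordinated attack obstruction, and it explains the balance band in (1).

**Lemma 3.** *Let $w^1,\dots,w^k$ generate the polyhedral cone $W(\gamma,\ell)\cup\{0\}$. If there is no witness at $\gamma$, there are $y^1,\dots,y^k\in Y$, not all zero, with*

$$\sum_{\kappa}w^\kappa\circ y^\kappa=0. \tag{7}$$

*Conversely, such a relation with any vectors $w^\kappa\in W(\gamma,\ell)$ rules out a witness at $\gamma$.*

*Proof.* If there is no witness, the subspace $\{(w^\kappa\circ u)_\kappa\}$ misses the open convex cone $U^k$. A separating functional $(y^\kappa)_\kappa\ne0$ vanishes on the subspace, which is (7). It is nonnegative on $U^k$, so each $y^\kappa\in Y$. Conversely, by (2), a witness would give $\sum_\kappa(y^\kappa)^\top(w^\kappa\circ u)>0$, contradicting (7). ∎

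For unit lengths, let $\mathcal T$ be the finite set of consistent integer vectors $\tau$ with $\min_j\tau_j=0$. Their entries are less than $N$. Write $\rho^\tau=(\rho^{\tau_j})_j$.

**Lemma 4.** *If $\rho=e^{-\gamma}$, the vectors $\rho^\tau$, $\tau\in\mathcal T$, generate $W(\gamma,1)\cup\{0\}$.*

*Proof.* Every $w\in W(\gamma,1)$ has the form $\rho^s$ with $s$ consistent, and conversely. For $\theta\in[0,1)$ the vector $\tau(\theta)=(\lfloor s_j+\theta\rfloor)_j$ is consistent. The fractional part of $s_j+\theta$ is uniform when $\theta$ is, so

$$\int_0^1\rho^{-\theta}\rho^{\tau(\theta)}\,d\theta=w\int_0^1\rho^{-\theta}\,d\theta .$$

Each $\rho^{\tau(\theta)}$ is a positive multiple of one of the stated vectors. ∎

*Proof of (i).* Assume $\rho=\rho_*>0$. There is no witness at $\gamma=\Lambda(1)$. Otherwise, since $U$ is open and $\mathcal T$ is finite, Lemma 4 would make it a witness at a larger exponent. By Lemma 3 there are $y^\tau\in Y$, not all zero, with

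$$\sum_{\tau\in\mathcal T}\rho^{\tau_j}y_j^\tau=0\quad\text{for every }j. \tag{8}$$

Fix $T$ and the pattern, and put $M=M(T)$. Let $M_j(t)$ be the length of the longest chain that has ended at $j$ by time $t$. For $n\in\mathbb Z$, let $t_j(n)$ be the last time $t\le T$ with $M_j(t)\le\max(n,0)$, and set

$$z_j(n)=g_j\big(H_j(t_j(n))\big).$$

Then $z(n)=x^0-x^*$ for $n\le0$, and $z(n)=x(T)-x^*$ for $n\ge M$.

For $\tau\in\mathcal T$, the views $H_j(t_j(n+\tau_j))$ form a snapshot. To see this, suppose that the view of $j$ contains a packet sent by $i$ in round $t$. Then $1\le M_i(t)+1\le n+\tau_j\le n+\tau_i+1$, so $t\le t_i(n+\tau_i)$. By Lemma 2, each inner sum over $j$ in

$$S=\sum_{n=-\infty}^{M}\rho^{-n}\sum_{\tau\in\mathcal T}\sum_j(y_j^\tau)^\top z_j(n+\tau_j)$$

is nonnegative. The series converges absolutely because $\rho<1$. Keeping only $n=-N$ and using (2), we obtain

$$S\ge\rho^NR_0\sum_\tau\|y^\tau\|.$$

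Now substitute $k=n+\tau_j$. By (8), all terms with $k\le M$ cancel, and

$$S=\sum_{\tau,j}\ \sum_{k=M+1}^{M+\tau_j}\rho^{\tau_j-k}(y_j^\tau)^\top(x_j(T)-x_j^*)\le N\rho^{-M}\|x(T)-x^*\|\sum_\tau\|y^\tau\|.$$

The two estimates give (4).

*Proof of (ii).* Apply Lemma 1. A round without drops increases $m$ by at least one.

*Proof of (iii).* If no constraint binds, the joining step suffices. Otherwise let $a$ range over the inward normals of the binding constraints. We construct a polynomial witness and read a schedule from its coefficients. The passage from pointwise to coefficientwise positivity is in the spirit of [19].

First we find a polynomial vector $u(\rho)$ such that

$$P_{a,\tau}(\rho):=\sum_j\rho^{\tau_j}a_j^\top u_j(\rho)>0\quad\text{for all }a,\ \tau\in\mathcal T,\ \rho\in(0,1]. \tag{9}$$

Since $\rho_*=0$, the system $\sum_j\rho^{\tau_j}a_j^\top u_j\ge1$ is solvable for each $\rho\in(0,1)$. It then has a solution given by Cramer's rule from a nonsingular submatrix, with the other variables zero. One submatrix serves for a sequence $\rho\to0$. The resulting rational vector satisfies the strict inequalities along that sequence, and hence for all small $\rho>0$. Multiplying it by the square of a common denominator gives a polynomial $u^1(\rho)$ that satisfies them on some interval $(0,3\sigma]$ with $3\sigma<1$.

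A witness $u^0$ at $\gamma=\ln(1/\sigma)$ satisfies the inequalities on $[\sigma,1]$. Put

$$u(\rho)=u^1(\rho)+(\rho/2\sigma)^Ju^0 .$$

On $(0,\sigma]$ the first term contributes at least $c\rho^b$ for some $c>0$ and $b\ge0$, and it dominates for large $J$. On $[\sigma,3\sigma]$ both contributions are positive. On $[3\sigma,1]$ the second dominates for large $J$. This proves (9).

Each $P_{a,\tau}$ is a power of $\rho$ times a polynomial that is positive on $[0,1]$. By Lemma 6 in Appendix B, there is $k\ge1$ such that every $P_{a,\tau}(\rho)/(1-\rho)^k$ has nonnegative Taylor coefficients. Define $\zeta(n)$ by

$$\frac{u(\rho)}{(1-\rho)^k}=\sum_{n\in\mathbb Z}\zeta(n)\rho^{-n},\qquad \zeta(n)=0\ \text{ for }n>0 .$$

The coefficient of $\rho^{-n}$ in $P_{a,\tau}(\rho)/(1-\rho)^k$ is $\sum_ja_j^\top\zeta_j(n+\tau_j)$. So every vector $(\zeta_j(n+\tau_j))_j$ lies in the closure $\bar U$.

As $n\to\infty$, we have $(k-1)!\,n^{1-k}\zeta(-n)\to u(1)\in U$. For large $n_0$, therefore, $(\zeta_j(s_j))_j\in U$ whenever all $s_j$ are integers in $[-n_0,-n_0+N]$. It follows that the path $\sigma\mapsto\zeta(\max(\lfloor\sigma\rfloor,-n_0))$ gives a vector of $\bar U$ at every consistent $s$. It takes finitely many values, and $K$ coincides with $x^*+\bar U$ near $x^*$. A small multiple of this path, translated by $x^*$, is thus admissible. It starts at an interior point and ends at $x^*$, and the joining step completes the proof. ∎

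### E. Proof of Theorem 2

Extend the pattern independently to negative rounds. Let $A_{ji}(t)\ge1$ be such that $t-A_{ji}(t)$ is the last round before time $t$ with a delivery on $(j,i)$. This *age* is geometric with mean $1/p_{ji}$. Tracing a fixed sequence of links backwards from time $t$, each time subtracting the current age, examines disjoint sets of rounds. The successive ages are therefore independent.

*Proof of (i).* The upper bound and the first lower bound follow from Theorem 1 and the law of large numbers.

For the second lower bound take $\ell=1/p$ and $b=1+\ln(2|\mathcal E|)$. Call a time *good* if every link has age at most $b\ell_{ji}$. Each link violates this with probability at most $e^{1-b}=1/(2|\mathcal E|)$. By the ergodic theorem, the number $G(t)$ of good times in $(0,t]$ satisfies $\liminf G(t)/t\ge1/2$ a.s. At most $b\ell_{ji}$ good times lie in $(t-A_{ji}(t),t]$. Induction on $t$ in step 4 of Algorithm 1 then gives $m_j(t)\ge G(t)/b-\max\ell$, and Lemma 1 applies.

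*Proof of (ii).* The expected number of chains of length $k$ within $t$ rounds is at most

$$Nd^k\binom tkp^k\le N(edpt/k)^k .$$

By the Borel–Cantelli lemma, $\limsup M(t)/t\le edp$ a.s., and (4) gives the upper bound.

With unit lengths, $m(t)<k$ implies that the ages along some backward sequence of $k$ links sum to more than $t$. An age $A$ satisfies $\mathbf E e^{pA/2}=p/(e^{-p/2}-1+p)\le2$. Hence

$$\mathbf P(m(t)<k)\le N(2d)^ke^{-pt/2}.$$

Thus $\liminf m(t)/t\ge p/(2\ln(2d))$ a.s., and Theorem 1(ii) gives the lower bound.

*Proof of (iii).* Each agent has one in-neighbor, so with unit lengths $m_j(t)=M_j(t)$. Both count the backward steps around the ring that fit within time $t$. Chernoff's bound and the Borel–Cantelli lemma give $m_j(t)/t\to N/\sum p_{ji}^{-1}$ a.s., so Theorem 1(i) and (ii) determine $\Gamma$.

On a ring, two cones $W(\gamma,\ell)$ with the same value of $\gamma\sum\ell_{ji}$ differ by a positive rescaling of the coordinates, which can be absorbed into $u$. This gives the formula for $\Lambda(1/p)$.

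*Proof of (iv).* A longest chain chooses its links with hindsight, so (4) is not sufficient here. We use the following lemma, proved in Appendix A.

**Lemma 5.** *Let Assumptions 1–3 hold on a two-way tree. Suppose that (7) holds with $w^\kappa\in W(\gamma,1/p)$ and $y^\kappa\in Y$ not all zero. Then every violation-free algorithm has $\liminf_t t^{-1}\ln\|x(t)-x^*\|\ge-\gamma$ a.s.*

By Lemma 3, it applies to every $\gamma>\Lambda(1/p)$. ∎

**Remark 4.** The logarithms in Theorem 2 cannot be removed. Take a two-way star with $d\ge2$ leaves, scalar set-points and all $p_{ji}=p\le1/2$. Let the binding constraints be $x_j-x_j^*\ge(x_i-x_i^*)/2$ on every link. The all-ones witness gives $\Lambda(1)\ge\ln2$.

Apply Lemma 2 to $H_j(t)$ together with the latest views it contains, using empty views for agents it does not mention. By induction, $g_j(H_j(t))\ge c\,2^{-m_j(t)}$, where $m_j$ is the unit-length counter and $c>0$ depends only on $x^0-x^*$. For the counter of the center to advance by two, every leaf must receive a new packet. The mean waiting time for this is at least $\ln d/\ln(1/(1-p))$. Hence $\Gamma\le3p\Lambda(1)/\ln d=3\Lambda(1/p)/\ln d$.

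### F. Proof of Theorem 3

Let $\gamma$ be the maximum in (5) or (6), with $\ell=1$ or $\ell=1/p$ respectively. A vector $u\in U$ is positive only on $\mathcal A$, is negative only on $\mathcal B$, and has $\mathbf 1^\top u>0>h^\top u$. Hence $\gamma>0$.

In the first step we show $\Lambda(\ell)\le\gamma$. Put

$$\tilde h_k=\min_{i\in\mathcal A}h_ie^{\gamma R_\ell(i,k)} .$$

Then $\tilde h\le h$ on $\mathcal A$ and $\tilde h\ge h$ on $\mathcal B$. So $(h-\tilde h)^\top(x-x^*)\ge0$ on $K$, and $-\tilde h\in Y$. Also $\mathbf 1\in Y$. For neighbors $i,k$,

$$|\ln\tilde h_k-\ln\tilde h_i|\le\gamma(\ell_{ki}+\ell_{ik}). \tag{10}$$

We claim that $w=\tilde h\circ w'$ for some $w,w'\in W(\gamma,\ell)$. For unit lengths take $w=\tilde h^{1/2}$ and $w'=\tilde h^{-1/2}$. On a tree, the increment $\ln w_k-\ln w_i$ can be chosen freely in $[-\gamma\ell_{ki},\gamma\ell_{ik}]$ on each edge, and likewise for $w'$. By (10), the two increments can be made to differ by that of $\ln\tilde h$, which proves the claim. Now $w\circ\mathbf 1+w'\circ(-\tilde h)=0$, and Lemma 3 gives $\Lambda(\ell)\le\gamma$.

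In the second step we attain $\gamma$. Let $(i,j)$ be a maximizing pair. Let $u_i=1$ and $u_j=-\beta$ with $h_i/h_j<\beta<1$, and let the other entries be zero. Take $u^0\in U$. For small $\varepsilon,\varepsilon'>0$, the joining step leads to the interior point $x^*+\varepsilon(u+\varepsilon'u^0)$. From there the schedule may jump to $x^*+\varepsilon u$. Every coordinatewise mixture of these two points is feasible, because $u$ satisfies both coupling constraints strictly.

When its counter has passed the end of this schedule by $L$, agent $j$ knows that all agents have finished. With $z=x-x^*$, agents $j$ and $i$ now alternately set

$$z_j=-(h_i/h_j)z_i,\qquad z_i=-z_j .$$

Each moves only after hearing of the other's last move, which is relayed with repetition along a shortest path. Every state is feasible, and each round trip multiplies $z$ by $h_i/h_j$.

Without drops a round trip takes $R_1(i,j)$ rounds, so (4) implies $\Lambda(1)\ge\gamma$ in the case of (5). On a tree under Assumption 3, the round-trip times are i.i.d. with mean $R_{1/p}(i,j)$. The algorithm therefore attains $\gamma$ a.s., and Theorem 2(iv) gives $\gamma\le\Gamma\le\Lambda(1/p)\le\gamma$. ∎

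## V. Case Studies

The following values are evaluations of (5) and (6), and involve no simulation. Five generators lie along a uniform feeder and communicate with their neighbors. The demand constraint and the upper voltage limit at the far end bind, with linearized sensitivities $h=(1,2,3,4,5)$.

### A. Equal Drop Probabilities

Suppose no generator limit binds. Then $\rho_*=2^{-1/2}\approx0.707$. If every link drops 10% of its packets, $\Gamma=0.45\ln2\approx0.312$. No violation-free algorithm has an asymptotic factor per round below $e^{-\Gamma}\approx0.732$.

### B. Different Drop Probabilities

Let the two links between generators 1 and 2 drop half of their packets. That pair now gives $(\ln2)/4\approx0.173$. The maximum moves to generators 2 and 3, with $\Gamma=0.45\ln1.5\approx0.182$. Degrading the first pair of links further does not change $\Gamma$.

### C. Generator Limits and an Additional Link

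In case A, suppose generator 1 is at its upper limit at the optimum. It leaves $\mathcal A$, and $\Gamma$ again falls to $0.182$. If instead no generator limit binds and a two-way link joins generators 1 and 5, then $\rho_*$ improves to $5^{-1/2}\approx0.447$. The useful links are those between generators with very different sensitivities.

## VI. Conclusions

This paper studied algorithms that keep convex dispatch constraints satisfied under packet drops, starting from a strictly feasible point. Their best convergence factor in the limit of rare drops is given by (3) on every strongly connected digraph. For linear constraints, the same formula decides whether finite-time convergence is possible. The dependence on the drop probabilities was found exactly for one-way rings, and for two-way trees with one congested linear limit. It remains open to find this dependence exactly in the other cases, and to treat nonconvex power flow constraints.

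## Appendix A: Proof of Lemma 5

We show that on a tree the slack of any violation-free algorithm splits into amounts held by agents and amounts in transit on edges. An agent can draw on an edge only when a packet reaches it over that edge.

Fix $T$, the seeds and $y\in Y$. All views below belong to the finite set of views that occur up to time $T$ in some pattern. Root the tree at agent 1. Working up from the leaves, define for a view $v$ of agent $c$

$$S_c(v)=y_c^\top g_c(v)+\sum_{k\text{ child of }c}F_k(v).$$

If $c$ has parent $a$ and $v'$ is a view of $a$, define

$$F_c(v')=\min\{S_c(v):v\text{ is compatible with }v'\},$$
$$B_c(v)=\min\{S_c(\tilde v):\tilde v\text{ equals or extends }v\text{, with no further packet from }a\}.$$

Both sets are nonempty. Put $B_1=0$. Starting from any view of the root and choosing minimizers down the tree produces a snapshot. Lemma 2 therefore gives $S_1\ge0$.

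Along the actual pattern, define for each agent $j$ and each edge $e=\{c,a\}$, where $a$ is the parent of $c$,

$$Z_j(t)=S_j(H_j(t))-B_j(H_j(t))\ge0,$$
$$I_{e,c}(t)=B_c(H_c(t)),\qquad I_{e,a}(t)=-F_c(H_a(t)),\qquad Q_e(t)=I_{e,c}(t)+I_{e,a}(t).$$

Then

$$y_j^\top g_j(H_j(t))=Z_j(t)+\sum_{e\ni j}I_{e,j}(t). \tag{11}$$

If $|t-t'|\le1$, the views $H_c(t)$ and $H_a(t')$ are compatible. They remain so when $H_c(t)$ is extended without packets from $a$. Hence

$$I_{e,c}(t)+I_{e,a}(t')\ge0\qquad(|t-t'|\le1), \tag{12}$$

and in particular $Q_e(t)\ge0$.

If $c$ receives nothing from $a$ in round $t$, the set defining $B_c$ can only shrink, so $I_{e,c}$ does not decrease. If $a$ receives nothing from $c$, the set defining $F_c$ can only grow, so $I_{e,a}$ does not decrease. Together with (12), this shows that for either end $j$ of $e=\{i,j\}$,

$$I_{e,j}(t+1)-I_{e,j}(t)\ge-r_{ji}(t)\,Q_e(t). \tag{13}$$

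Carry out this construction for each $y^\kappa$. For each $\kappa$ and $e$, name the ends $i,j$ of $e$ so that $w_i^\kappa\ge w_j^\kappa$. Define

$$\Phi(t)=\sum_\kappa\Big(\sum_{k\in\mathcal V}w_k^\kappa Z_k^\kappa(t)+\sum_ew_i^\kappa Q_e^\kappa(t)\Big).$$

All terms are nonnegative. By (11), without the weights they sum to $\sum_{\kappa,k}(y_k^\kappa)^\top g_k(H_k(t))$. So, by (2), there are $c_1,c_2>0$, independent of $T$ and the seeds, with

$$\Phi(0)\ge c_1,\qquad\Phi(T)\le c_2\|x(T)-x^*\|. \tag{14}$$

Eliminate $Z^\kappa_k$ by (11). The terms containing $g$ cancel by (7), leaving

$$\Phi(t)=\sum_{\kappa,e}(w_i^\kappa-w_j^\kappa)I_{e,j}^\kappa(t).$$

Since $w_j^\kappa\ge e^{-\gamma/p_{ji}}w_i^\kappa$, inequality (13) yields

$$\Phi(t+1)\ge\Phi(t)-\sum_{\kappa,e}w_i^\kappa Q_e^\kappa(t)\big(1-e^{-\gamma r_{ji}(t)/p_{ji}}\big).$$

In particular, $\Phi$ stays positive. The weights $\theta_{\kappa e}(t)=w_i^\kappa Q_e^\kappa(t)/\Phi(t)$ are nonnegative, sum to at most one, and depend only on rounds before $t$. By Jensen's inequality,

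$$\Phi(t+1)\ge\Phi(t)e^{-\gamma X_t},\qquad X_t=\sum_{\kappa,e}\theta_{\kappa e}(t)\,\frac{r_{ji}(t)}{p_{ji}} .$$

Here $0\le X_t\le1/p_{\min}$, where $p_{\min}=\min p_{ji}$, and $X_t$ has conditional mean at most one given the earlier rounds. By (14) and Lemma 7, for every $\varepsilon>0$,

$$\mathbf P\Big(\|x(T)-x^*\|<\frac{c_1}{c_2}e^{-\gamma(1+\varepsilon)T}\Big)\le e^{-\varepsilon^2p_{\min}^2T/2}.$$

These probabilities are summable in $T$, and the Borel–Cantelli lemma completes the proof. ∎

## Appendix B: Useful Lemmas

**Lemma 6** (Bernstein; see [20])**.** *If a real polynomial $P$ is positive on $[0,1]$, then for every sufficiently large $k$ there are $c_0,\dots,c_k\ge0$ with $P(\rho)=\sum_{i=0}^kc_i\rho^i(1-\rho)^{k-i}$.*

**Lemma 7** (Azuma [21])**.** *If a martingale starts at zero and has increments bounded by $b$ in absolute value, then the probability that it is at least $a>0$ after $T$ steps is at most $\exp(-a^2/(2b^2T))$.*
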